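# The Accuracy Well from One Gaussian Identity: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Gusev, Golikov and Yarotsky proved that a two-layer linear network, trained from vanishing initialization on a random map, reaches accuracy \(100\%\), falls to \(0\), and then recovers permanently. We give a short proof of this theorem at full strength. Conditioning on the hidden representation of one input gives the exact law of its class scores, and for a unary operation these scores are independent up to a common positive factor. The rise then follows from a Gaussian tail bound and the collapse from Chebyshev's inequality. We prove recovery without citing a convergence theorem for neural networks. The same lemmas give the accuracy well for general two-layer targets and, with one further argument, the rise and collapse for deeper networks.

## 1 Introduction

Linear networks started near the origin learn the singular modes of their target at different speeds (Saxe et al., 2014; Jacot et al., 2021). Gusev, Golikov and Yarotsky (2026), cited below as GGY, showed that this can make accuracy rise and fall before the loss has moved, with recovery coming much later. They call the effect an *accuracy well*. Their headline result, Theorem 4.3, concerns a random map \(f:[p]\to[p]\), for which the accuracy passes through the values \(0,1,0,1\).

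Their proof expands each score into growing, decaying and null components, and treats occupied and unoccupied classes separately. It controls all cross terms uniformly by Bernstein's inequality and then selects a winning competitor for each class. It also uses the maximum-load theorem for balls in bins and the global convergence theorem of Bah et al. (2022). We show that these steps can be dropped, because the law of the scores of a single input can be written down exactly. Appendix A credits the ingredients.

**Our contributions.**

- We *prove the random-unary theorem* from this exact law and a direct recovery argument; see Theorem 3.1 and Appendices B.1–B.3. Beyond textbook facts, the only result cited is Łojasiewicz's theorem that bounded analytic gradient trajectories converge.
- We *deduce the general two-layer theorem* of GGY in a few lines, with times independent of the width; see Theorem 3.2.
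- We *reprove their theorem for depth \(L\ge3\)* without the saddle-escape theorem of Jacot et al. For \(L>3\), the limiting probability improves from at least \(1/2\) to \(1\); see Theorem 3.3.

## 2 A heuristic picture of the proof

Near the origin, the hidden units of a two-layer network are independent Gaussian vectors. Up to a positive factor, the score vector of one input is therefore \(\chi m+\xi\). Here \(m\) is deterministic, \(\chi\) is close to the square root of the width \(H\), and \(\xi\) is independent Gaussian noise.

**Organization.** At a small time \(\tau\), the signal \(\chi m\) has size \(\tau\sqrt H\) and the noise has size one. The signal wins once \(\tau\sqrt H\) exceeds a logarithmic factor.

**Bottleneck.** For a unary operation, each wrong score is pure noise, whose variance grows faster when the class has more preimages. A typical input faces many independent rivals that grow faster than its own class. One of them is almost certain to win.

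**Recovery.** The flow converges, and every critical point that fails to fit the target has an unstable direction. Two trajectories that differ along this direction cannot both stay nearby, so such points attract only a null set.

## 3 Accuracy Dynamics under Vanishing Initialization [Appendix B]

We use the setting of GGY. The inputs \(x_1,\dots,x_N\in\mathbb R^p\) have labels \(c_i\in[C]\), with \(C\ge2\), and satisfy \(N^{-1}\sum_ix_ix_i^\top=\gamma I\). The predictor is \(M=W_L\cdots W_1\), with hidden width \(H\). Up to a constant, the squared loss is \(\mathcal L=\frac\gamma2\|M-T\|_F^2\), where
\[
T=\frac1{N\gamma}\sum_ie_{c_i}x_i^\top=\sum_{j=1}^rs_j\mathbf p_j\mathbf q_j^\top,\qquad s_1\ge\dots\ge s_r>s_{r+1}:=0,
\]
is a singular value decomposition. Let \(k_\star\) be the multiplicity of \(s_1\), and let \(T_\star\) be the sum of the first \(k_\star\) terms.

In rescaled time \(\tau\), the weights follow the gradient flow of \(\frac12\|M-T\|_F^2\). They start at \(\sigma G_\ell\), where the \(G_\ell\) are independent standard Gaussian matrices. The accuracy \(\mathcal A(M)\) is the fraction of \(i\) for which entry \(c_i\) of \(Mx_i\) is strictly the largest.

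Put \(R=\max_i|x_i|\), and write \(\|\cdot\|\) for the operator norm. The *gap* \(\delta(M)\) is the minimum over \(i\) of the difference between the two largest entries of \(Mx_i\). Two predictors *agree* if they have the same unique top class on every \(x_i\); they then have equal accuracy. Passing from \(M\) to \(M'\) changes a score difference by at most \(\sqrt2R\|M'-M\|\). Hence, when \(\delta(M)>0\),
\[
\|M'-M\|\le\frac{\delta(M)}{3R}\quad\Longrightarrow\quad M'\text{ agrees with }M\ \text{ and }\ \delta(M')\ge\frac{\delta(M)}2.\tag{1}
\]

The *sequential limit* is \(\sigma\downarrow0\) followed by \(H\to\infty\). A trajectory is *microscopic* on an interval if \(\|M(\tau)\|\) and \(\mathcal L(\tau)-\mathcal L(0)\) tend to zero uniformly there as \(\sigma\downarrow0\), with the problem and the \(G_\ell\) fixed. The first of these limits implies the second.

**Unary operations.** For \(f:[p]\to[p]\), take \(N=C=p\), \(x_i=e_i\) and \(c_i=f(i)\). The main theorem is stated with the explicit times of GGY's appendix.

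**Theorem 3.1 [B.3] (Random unary operation; GGY, Theorem 4.3).** *Let \(L=2\), let \(f\) be uniformly random, and let \(H/p\to\alpha\in(0,\infty)\). Fix \(K\ge3\) and put*
\[
\tau_{\rm org}=K\sqrt{\log(2p^2H)/H},\qquad\tau_{\rm bot}=\log H.
\]

1. *In the sequential limit, the accuracies at times \(0,\tau_{\rm org},\tau_{\rm bot}\) tend in probability to \(0,1,0\). The second equals \(1\) with probability tending to one.*
2. *The trajectory is almost surely microscopic on \([0,\tau_{\rm bot}]\).*
3. *If \(\alpha>1-e^{-1}\), the following holds with probability tending to one over \(f\). For every \(\sigma>0\), almost surely there is a finite \(\tau_{\rm rec}>\tau_{\rm bot}\) with \(\mathcal A(M(\tau))=1\) for all \(\tau\ge\tau_{\rm rec}\).*

**General targets.** The next two theorems concern a sequence of problems indexed by \(H\), with
\[
R,\ s_1,\ 1/\delta(T)=O(1),\qquad\log(NC)=o(H).\tag{2}
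\]

**Theorem 3.2 [B.4] (Three stages for \(L=2\); GGY, Theorem 4.2).** *Assume (2), and let \(\delta(T_\star)\) and \(s_1-s_{k_\star+1}\) be bounded away from zero. There are constants \(\tau_{\rm org}<\tau_{\rm bot}\) such that, with probability tending to one in the sequential limit,*
\[
\mathcal A(M(\tau_{\rm org}))=\mathcal A(T),\qquad\mathcal A(M(\tau_{\rm bot}))=\mathcal A(T_\star).\tag{3}
\]
*The trajectory is almost surely microscopic on \([0,\tau_{\rm bot}]\). If \(H\ge r\), then for every \(\sigma>0\), almost surely \(M(\tau)\) agrees with \(T\) for all large \(\tau\).*

**Theorem 3.3 [B.5] (Depth \(L\ge3\); cf. GGY, Theorem 4.5).** *Fix \(L\ge3\). Assume (2), \(p+C=O(H)\), \(s_1>s_2\) and \(\delta(T_\star)>0\). There are a deterministic time \(\tau_{\rm org}\) and a random time \(\tau_{\rm bot}>\tau_{\rm org}\), both depending on \(\sigma\), with the following property. With probability tending to one in the sequential limit, (3) holds and the trajectory is microscopic on \([0,\tau_{\rm bot}]\).*

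## 4 Discussion

**One input is enough.** Accuracy is an average of indicators. To show that it collapses, it suffices to bound the success probability of a single input. Conditioning on that input's hidden representation absorbs all the cross terms into one Gaussian vector, so no uniform estimate on them is needed.

**Limitations.** We treat the three main-text theorems of GGY that produce a well. We do not revisit their control results for \(L=1\) and for permutations, or the finer accuracy profiles in their appendix. As in their work, \(\sigma\) tends to zero first, and recovery for \(L\ge3\) from Gaussian initialization is not established.

## A Related Work

**The accuracy well.** GGY give the only earlier proofs known to us. From them we keep the linearization and its mean, the comparison of occupancies \(k\) and \(4k\), the identity that bounds the weights, and the short-time expansion for \(L\ge3\). The identity in Lemma B.1 is a classical property of Wishart matrices (Muirhead, 1982, Theorem 3.2.10; Bodnar et al., 2016, equation (1)). What is new is its use for accuracy, and the observation that its covariance is diagonal for unary targets.

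**Convergence and saddle avoidance.** The statements in B.2 are known, and we prove them so that recovery does not rest on a citation. The scheme of boundedness, convergence and saddle avoidance is that of Bah et al. (2022), and the landscape analysis goes back to Baldi and Hornik (1989). Saddle avoidance is usually derived from the center-stable manifold theorem (Lee et al., 2016). We instead compare two trajectories, an idea of Jin et al. (2017), using a quadratic form as in Chetaev's instability argument. The convergence criterion of Zhang and Peyré (2026) forces \(H\ge\min(p,C)\), so it does not cover \(\alpha<1\).

**Escape in deep networks.** Jacot et al. (2021) identify the first escape path, with probability at least \(1/2\) when \(L>3\). Kumar and Haupt (2025) show that directional convergence already takes place while the weights are \(O(\sigma)\). We follow the latter viewpoint, which needs only the escape direction, and derive that direction from Lemma B.3.

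## B Proofs [Main Section 3]

In B.1–B.4 we have \(L=2\). With \(U=W_1\) and \(V=W_2^\top\), the flow is
\[
\dot U=VE,\qquad\dot V=UE^\top,\qquad E=T-V^\top U.
\]

### B.1 The law of the scores

Let \(S=\begin{pmatrix}0&T^\top\\T&0\end{pmatrix}\). Separating even and odd powers gives \(e^{2\tau S}=\begin{pmatrix}A&\overline M^\top\\\overline M&B\end{pmatrix}\), where
\[
A=\cosh\bigl(2\tau\sqrt{T^\top T}\bigr),\qquad B=\cosh\bigl(2\tau\sqrt{TT^\top}\bigr),\qquad\overline M=\sum_j\sinh(2\tau s_j)\,\mathbf p_j\mathbf q_j^\top.
\]

**Lemma B.1 (Exact score law).** *As \(\sigma\downarrow0\), \(\sigma^{-2}M\) converges to a limit \(M_0\), uniformly on bounded time intervals. Fix \(\tau\ge0\) and \(x\ne0\), and put \(a=x^\top Ax\) and \(m=\overline Mx\). Then*
\[
M_0(\tau)x=\chi\,(\chi m+\xi),\qquad\chi^2\sim\chi^2_H,\qquad\xi\sim\mathcal N(0,\,aB-mm^\top),\tag{4}
\]
*with \(\chi>0\) and \(\xi\) independent. Almost surely, \(\mathcal A(M(\tau))=\mathcal A(M_0(\tau))\) for all small \(\sigma\).*

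*Proof.* The matrix \(Z=\sigma^{-1}[U,V]\) solves \(\dot Z=ZS+\sigma^2P(Z)\), with \(P\) a fixed cubic polynomial and \(Z(0)\) standard Gaussian. By continuous dependence on parameters, \(Z\) converges to \([U_0,V_0]=Z(0)e^{\tau S}\), uniformly on bounded intervals. Thus \(M_0=V_0^\top U_0\), and the rows of \([U_0,V_0]\) are independent \(\mathcal N(0,e^{2\tau S})\) vectors.

Let \(u=U_0x\sim\mathcal N(0,aI_H)\). The matrix \(Y=V_0-um^\top/a\) is uncorrelated with \(u\), hence independent of it. Its rows are independent with covariance \(B-mm^\top/a\). We have
\[
M_0x=V_0^\top u=\frac{|u|^2}{a}\,m+Y^\top u.
\]
Set \(\chi=|u|/\sqrt a\) and \(\xi=Y^\top u/\chi\). Given \(u\), the law of \(\xi\) is \(\mathcal N(0,aB-mm^\top)\), which does not depend on \(u\). This proves (4).

Since \(e^{2\tau S}\) is positive definite, so is the Schur complement \(B-mm^\top/a\). Hence the scores of each nonzero input are almost surely distinct, and their order persists for small \(\sigma\). A zero input is misclassified by every predictor. ∎

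In particular, \(M=O(\sigma^2)\) on bounded intervals, which proves the microscopic claims in Theorems 3.1 and 3.2. For accuracies at times independent of \(\sigma\), it now suffices to study \(M_0\).

**Lemma B.2 (Agreement with the mean).** *If \(g=\delta(\overline M)/(R\cosh2\tau s_1)>0\), then \(M_0(\tau)\) agrees with \(\overline M\) except with probability at most \(NC\,(1+g^2/2)^{-H/2}\).*

*Proof.* For \(x=x_i\), a difference of two entries of \(\xi\) has variance at most \(2a\|B\|\le2R^2\cosh^2(2\tau s_1)\). Given \(\chi\), it reaches \(\chi\,\delta(\overline M)\) with probability at most \(e^{-\chi^2g^2/4}\). The expectation of this bound is \((1+g^2/2)^{-H/2}\). Sum over inputs and competing classes. ∎

### B.2 Recovery

We use **Łojasiewicz's theorem** (1984; see Absil et al., 2005): if \(F:\mathbb R^n\to\mathbb R\) is real analytic, every bounded forward trajectory of \(\dot z=-\nabla F(z)\) converges to a critical point.

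**Lemma B.3 (Saddle avoidance).** *Let \(F\) be a polynomial whose forward gradient trajectories are all bounded. For almost every initial point, the limit \(z_*\) satisfies \(\nabla^2F(z_*)\succeq0\).*

*Proof.* Call a critical point \(z_*\) unstable if \(Q=-\nabla^2F(z_*)\) has an eigenvector \(e\) with eigenvalue \(\lambda>0\). Choose \(\kappa\in(0,\lambda)\) with \(Q-\kappa I\) invertible. In a small enough closed ball around \(z_*\), the difference \(y\) of two trajectories satisfies \(|\dot y-Qy|\le|(Q-\kappa I)y|\), by continuity of the Hessian. There \(\omega=y^\top(Q-\kappa I)y\) obeys
\[
\dot\omega=2\kappa\omega+2|(Q-\kappa I)y|^2+2\langle(Q-\kappa I)y,\ \dot y-Qy\rangle\ge2\kappa\omega.
\]
If \(y(0)\) is a nonzero multiple of \(e\), then \(\omega(0)>0\), so \(\omega\) grows exponentially until a trajectory leaves the ball. The closed set of points whose trajectories never leave the ball therefore meets each line parallel to \(e\) at most once. By Fubini's theorem it is null.

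The interiors of countably many such balls cover all unstable points. A trajectory that converges to an unstable point lies in one of the corresponding null sets at some integer time. Flow maps are diffeomorphisms onto their images, so the preimages of these sets are null. ∎

**Proposition B.4 (Convergence to the target).** *If \(H\ge r\) and \(\sigma>0\), then almost surely \(M(\tau)\to T\) as \(\tau\to\infty\).*

*Proof.* The matrices \(UU^\top\) and \(VV^\top\) have the same derivative, and \(M\) is bounded because the loss does not increase. The identity
\[
\|UU^\top+VV^\top\|_F^2=\|UU^\top-VV^\top\|_F^2+4\|M\|_F^2
\]
then shows that trajectories are bounded. The initialization has a density, so by Lemma B.3 it suffices to find negative curvature at each critical point with \(E\ne0\).

At such a point, \(VE=0\) and \(EU^\top=0\). Take unit vectors \(x,y\) with \(Ex=\lambda y\), \(E^\top y=\lambda x\) and \(\lambda>0\). Then \(Vy=0\) and \(Ux=0\).

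Suppose that \(U\) and \(V\) both have rank \(H\). Since \(TU^\top=V^\top(UU^\top)\), the range of \(T\) contains the \(H\)-dimensional range of \(V^\top\). It also contains \(Tx=\lambda y\), which is orthogonal to that range. This contradicts \(r\le H\).

By symmetry, we may therefore assume that \(V^\top w=0\) for a unit vector \(w\). Moving to \((U+twx^\top,\ V+t\varepsilon wy^\top)\) adds \(t\varepsilon\,yw^\top U+t^2\varepsilon\,yx^\top\) to \(M\). It changes \(\frac12\|E\|_F^2\) by
\[
t^2\bigl(\tfrac12\varepsilon^2|U^\top w|^2-\varepsilon\lambda\bigr)+O(t^3),
\]
and the coefficient of \(t^2\) is negative for small \(\varepsilon>0\). ∎

### B.3 Random unary operations: proof of Theorem 3.1

Let \(n_c=|f^{-1}(c)|\), and let \(\nu_k\) be the number of classes with \(n_c=k\). Then
\[
\mathbb E\sum_cn_c^2=2p-1,\qquad\frac{\nu_k}p\to\frac{e^{-1}}{k!}\quad\text{in probability}.\tag{5}
\]
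The first formula counts pairs \((i,j)\) with \(f(i)=f(j)\). For the second, \((n_1,n_2)\) converges in law to two independent Poisson\((1)\) variables, so \(\nu_k/p\) has the stated limiting mean and vanishing variance.

Condition on \(f\), and fix an input \(e_i\) with label \(c\). Since \(TT^\top=\operatorname{diag}(n_d)\) and \(Te_i=e_c\),
\[
B=\operatorname{diag}(b_d),\quad b_d=\cosh(2\tau\sqrt{n_d}),\qquad m=\mu e_c,\quad\mu=\frac{\sinh(2\tau\sqrt{n_c})}{\sqrt{n_c}}\ge2\tau.
\]
The covariance in (4) is thus diagonal. After division by \(\chi\), *the wrong scores are independent \(\mathcal N(0,ab_d)\) variables*. The correct score \(\chi\mu+\xi_c\) has second moment
\[
H\mu^2+(ab_c-\mu^2)\le Hab_c,\tag{6}
\]
because the variance \(ab_c-\mu^2\) is nonnegative.

*Step 1: the rise.* At \(\tau=0\) the scores are exchangeable, so the expected accuracy is \(1/p\).

Now let \(\tau=\tau_{\rm org}\). Since \(s_1^4\le\sum_cn_c^2\), Markov's inequality and (5) give \(\mathbb P(2\tau s_1>1)\le32p\tau^4\to0\). Outside this event, Lemma B.2 applies with \(g\ge2\tau/\cosh1\ge\tau\). As \(\overline M\) classifies every input correctly, \(\mathcal A(M_0(\tau))=1\) except with conditional probability
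\[
p^2(1+\tau^2/2)^{-H/2}\le p^2e^{-H\tau^2/8}\le\frac1{2H}.
\]

*Step 2: the collapse.* Let \(\tau=\log H\), fix \(k\ge1\), and suppose that \(n_c\le k\). The \(\nu_{4k}\) classes of occupancy \(4k\) have independent scores. Because \(\sqrt{4k}\ge\sqrt{n_c}+1\), their common variance is
\[
v=a\cosh\bigl(2\tau\sqrt{4k}\bigr)\ge\tfrac12H^2ab_c.
\]
By (6) and Chebyshev's inequality, the correct score exceeds \(\sqrt v\) with probability at most \(2/H\). All the rivals stay below \(\sqrt v\) with probability \(\Phi(1)^{\nu_{4k}}\), where \(\Phi\) is the standard normal distribution function. Correct classification requires one of these two events.

The fraction of inputs with \(n_{f(i)}>k\) is at most \(\sum_cn_c^2/(kp)\). Averaging over \(i\) and \(f\) gives
\[
\mathbb E\,\mathcal A(M_0(\log H))\le\frac2k+\frac2H+\mathbb E\,\Phi(1)^{\nu_{4k}}.
\]
By (5), the right side tends to \(2/k\). Since \(k\) is arbitrary, the accuracy tends to zero in probability. With Step 1 and Lemma B.1, this proves parts 1 and 2.

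*Step 3: the recovery.* We have \(r=p-\nu_0\), so \(r/p\to1-e^{-1}\) in probability. If \(\alpha>1-e^{-1}\), then \(H\ge r\) with probability tending to one. Proposition B.4 gives \(M(\tau)\to T\). Since \(\mathcal A(T)=\delta(T)=1\), part 3 follows from (1). ∎

### B.4 General two-layer targets: proof of Theorem 3.2

The formula for \(\overline M\) gives, uniformly in \(H\),
\[
\Bigl\|\frac{\overline M}{2\tau}-T\Bigr\|=O(\tau^2)\quad(\tau\le1),\qquad\Bigl\|\frac{s_1\overline M}{\sinh2\tau s_1}-T_\star\Bigr\|\le s_1e^{-2\tau(s_1-s_{k_\star+1})}.
\]
By (1), at a small constant time \(\tau_{\rm org}\), \(\overline M\) agrees with \(T\) and has gap at least \(\tau_{\rm org}\delta(T)\). At a large constant time \(\tau_{\rm bot}\), it agrees with \(T_\star\) and has gap at least \(\tau_{\rm bot}\delta(T_\star)\).

At both times \(g\) is bounded away from zero, so the failure probability in Lemma B.2 is \(NCe^{-\Omega(H)}\to0\). Lemma B.1 now gives (3). Recovery follows from Proposition B.4 and (1). ∎

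### B.5 Deeper networks: proof of Theorem 3.3

We use two standard bounds (Wainwright, 2019, Theorem 6.1 and Example 2.11). Let \(G\) be an \(H\times n\) matrix with independent \(\mathcal N(0,1/H)\) entries. Then \(\|G\|\le2+\sqrt{n/H}\) except with probability \(e^{-H/2}\). For fixed \(x,y\) and \(0<\eta<1\), the \(\chi^2\) tail bound and polarization give
\[
\mathbb P\bigl(|\langle Gx,Gy\rangle-\langle x,y\rangle|>\eta|x||y|\bigr)\le4e^{-H\eta^2/8}.\tag{7}
\]

Put \(\varepsilon=\sigma\sqrt H\), \(Z_\ell=W_\ell/\varepsilon\) and \(u=\varepsilon^{L-2}\tau\). Write \(\theta=(Z_1,\dots,Z_L)\), \(Z_{b:a}=Z_b\cdots Z_a\), \(\Pi=Z_{L:1}\) and \(h(\theta)=\langle T,\Pi\rangle_F\). In time \(u\), the flow is \(\theta'=\nabla h-\frac12\varepsilon^L\nabla\|\Pi\|_F^2\). As \(\sigma\downarrow0\), it converges to the solution of
\[
\theta'=\nabla h(\theta),\qquad\text{that is,}\qquad Z_\ell'=Z_{L:\ell+1}^\top TZ_{\ell-1:1}^\top,\tag{8}
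\]
uniformly on compact subintervals of that solution's interval of existence. There \(M=O(\sigma^L)\), and strict score orderings persist for small \(\sigma\). It therefore suffices to find, with probability tending to one, times \(u_{\rm org}<u_{\rm bot}\) at which the predictor \(\Pi\) of (8) agrees with \(T\) and with \(T_\star\).

*Step 1: organization.* With probability tending to one, all \(\|Z_\ell(0)\|\) are \(O(1)\). Bounded factors have bounded derivatives in (8), so the solution exists up to a constant time. On this interval, in operator norm, \(Z_\ell(u)=Z_\ell(0)+O(u)\) and
\[
\Pi(u)=\Pi(0)+u\Pi'(0)+O(u^2),\qquad\Pi'=\sum_\ell Z_{L:\ell+1}Z_{L:\ell+1}^\top\,T\,Z_{\ell-1:1}^\top Z_{\ell-1:1}.
\]

Choose \(\eta\to0\) with \(H\eta^2/\log(NC)\to\infty\). In the \(\ell\)-th term of \(e_c^\top\Pi'(0)x_i\), use (7) to remove the layers \(Z_{\ell+1}^\top,\dots,Z_L^\top\) and then \(Z_{\ell-1},\dots,Z_1\). Each layer is independent of the two vectors it acts on, so the term equals \(e_c^\top Tx_i+O(\eta)\). The same argument gives \(|Z_{L-1:1}(0)\mathbf q_j|^2=1+O(\eta)\). Given the first \(L-1\) layers, \(e_c^\top\Pi(0)x_i\) is a centered Gaussian of variance \(O(1/H)\).

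Take a union bound over \(i\), \(c\) and \(j\le r\le C\). With probability tending to one, all these indices satisfy
\[
e_c^\top\Pi(u)x_i=Lu\,e_c^\top Tx_i+O(u^2+\eta),\qquad|Z_{L-1:1}(u)\mathbf q_j|^2=1+O(u+\eta).
\]
Fix a small constant \(u_{\rm org}>0\). For large \(H\), \(\Pi(u_{\rm org})\) then agrees with \(T\), and the squared norms above are at least \(1/2\) on \([0,u_{\rm org}]\).

*Step 2: the correlation becomes positive.* On \([0,u_{\rm org}]\),
\[
h'=|\nabla h|^2\ge\|TZ_{L-1:1}^\top\|_F^2=\sum_js_j^2|Z_{L-1:1}\mathbf q_j|^2\ge\tfrac12\|T\|_F^2.
\]
Also \(\mathbb E\,h(\theta(0))^2=\|T\|_F^2/H\), and \(\|T\|_F\ge\delta(T)/(\sqrt2R)\) is bounded away from zero. By Chebyshev's inequality, \(h(\theta(u_{\rm org}))>0\) with probability tending to one. We work on this event and that of Step 1, with \(H\) fixed.

*Step 3: convergence in direction.* The polynomial \(F(\phi)=|\phi|^{2L}/(2L)-h(\phi)\) is coercive, so its gradient trajectories are bounded. Start one at \(\phi(0)=\theta(u_{\rm org})/n\), where the integer \(n\) is so large that \(F(\phi(0))<0\). With \(\kappa(t)=n\exp\int_0^t|\phi|^{2L-2}\), homogeneity gives
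\[
\frac d{dt}(\kappa\phi)=\kappa^{2-L}\nabla h(\kappa\phi).
\]
Thus \(\kappa\phi\) continues the solution of (8), up to an increasing change of time.

Each of the countably many maps \(\theta(0)\mapsto\theta(u_{\rm org})/n\) is a diffeomorphism from its open domain onto its image. So \(\phi(0)\) almost surely avoids the null set of Lemma B.3, and \(\phi\) converges to a critical point \(\phi_*\) with \(\nabla^2F(\phi_*)\succeq0\). This point is nonzero because \(F(\phi_*)<0\).

*Step 4: the limit is the top mode.* Write \(\phi_*=(Z_1,\dots,Z_L)\) and \(\lambda=|\phi_*|^{2L-2}>0\). The first- and second-order conditions give
\[
\lambda Z_\ell=Z_{L:\ell+1}^\top TZ_{\ell-1:1}^\top,\qquad\nabla^2h(\phi_*)[\psi,\psi]\le\lambda|\psi|^2\quad\text{for }\psi\perp\phi_*.\tag{9}
\]
The equations imply \(Z_\ell Z_\ell^\top=Z_{\ell+1}^\top Z_{\ell+1}\). Hence the factors have matching singular value decompositions
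\[
Z_\ell=\sum_k\rho_k\,w_{\ell,k}w_{\ell-1,k}^\top,\qquad\rho_k>0.
\]
The equations for \(\ell=1\) and \(\ell=L\) then show that \((w_{L,k},w_{0,k})\) is a singular pair of \(T\), with singular value \(t_k=\lambda\rho_k^{2-L}\).

If only the \(\rho_k\) are varied, then \(h=\sum_kt_k\rho_k^L\) with the \(t_k\) fixed. Every such direction \(\psi\ne0\) has \(\nabla^2h[\psi,\psi]=(L-1)\lambda|\psi|^2>\lambda|\psi|^2\). With two or more modes, one such direction is orthogonal to \(\phi_*\), contrary to (9). So there is a single mode.

If \(t_1<s_1\), then \(w_{0,1}\perp\mathbf q_1\) and \(w_{L,1}\perp\mathbf p_1\). The direction \(\psi=(w_{1,1}\mathbf q_1^\top,0,\dots,0,\mathbf p_1w_{L-1,1}^\top)\) is then orthogonal to \(\phi_*\), and
\[
\nabla^2h[\psi,\psi]=2s_1\rho_1^{L-2}>2\lambda=\lambda|\psi|^2,
\]
again contrary to (9).

Therefore \(t_1=s_1\). Since \(s_1\) is simple, \(\Pi(\phi_*)=\rho_1^L\mathbf p_1\mathbf q_1^\top\) is a positive multiple of \(T_\star\). By (1), \(\Pi(\phi(t))\) agrees with \(T_\star\) at some finite \(t>0\). The corresponding time of (8) is the required \(u_{\rm bot}\). ∎
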